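# How Close Can Augmented Distributed Optimization Algorithms Come to Optimal Control?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal-dual algorithms often run in closed loop with physical networks, where they are augmented to improve their transients. Augmented algorithms are known to be inverse optimal, but each minimizes a different cost functional, so this does not say how good any of them is. We fix a single functional, control effort plus squared KKT residual, and compare distributed algorithms with the optimal centralized controller that knows the entire problem. For convex problems whose time scales span a ratio $\kappa$, we prove that the best worst-case cost ratio achievable by a time-invariant augmentation is $(2/\pi^2+o(1))\ln\kappa$. The lower bound follows from a new Bode-type integral inequality. The matching design is explicit, and its guarantee covers nonlinear objectives and inequality constraints. With $m\le\ln\kappa$ auxiliary states per variable, the best ratio is of order $m\kappa^{1/(2m)}$. Time variation removes the loss: one proximal term with weight proportional to $1/t$ comes within a factor three of centralized optimal control for every convex problem, network and initial condition.

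## 1 Introduction

Primal-dual dynamics [1] split a network-wide convex program into local updates. They underlie congestion control [10] and frequency control in power systems [21]. In these applications the variables of the algorithm are physical signals, so the whole trajectory matters. The basic dynamics tend to oscillate, and it is standard to damp them by augmenting the Lagrangian. Yamashita et al. [20] showed that many augmentations amount to adding phase-lead compensators to the integrators of the algorithm.

Hallinan and Lestas [8] recently proved that these algorithms are inverse optimal: each minimizes a transient cost functional. That functional is built from the parameters of the algorithm, so a badly tuned algorithm is optimal in the same sense as a well tuned one. For quadratic programs, Simpson-Porco et al. [16] found that augmentation can either improve or worsen a fixed $\mathcal H_2$ norm. Both papers lead to the same design question. For one fixed transient cost, how close can an augmented distributed algorithm come to optimal centralized control, and which augmentation comes closest?

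We answer this question for the integral of squared velocity plus squared Karush–Kuhn–Tucker (KKT) residual. On each problem, the algorithm is compared with the best trajectory for that problem. With $\kappa$ the ratio of the fastest to the slowest time scale, the results are as follows.

| Augmentation | Best worst-case cost ratio |
|---|---|
| Time-invariant, of any order | $(2/\pi^2+o(1))\ln\kappa$ |
| Proximal, with $m\le\ln\kappa$ auxiliary states per variable | $\Theta(m\kappa^{1/(2m)})$ |
| One proximal term with weight proportional to $1/t$ | less than $3$, for all $\kappa$ |

The upper bounds allow nonlinear, non-smooth dynamics, for which the centralized optimum generally has no closed form. The first row shows that, to leading order, these problems are no harder than linear consensus.

Such *competitive ratios* have been studied for linear plants when the designer has limited model information [7, 11]. Limitations of local feedback are known for noise-driven linear networks [2, 19] and for sensitivity functions of strings [14]. The time-varying dynamics we use are known [9, 17], with convergence rates in terms of the initial distance to a solution. We are not aware of an earlier comparison of primal-dual algorithms with centralized optimal control on general convex problems. Our proofs draw on Bode's gain-phase relation [3], the trace method of interpolation [12], and its nonlinear versions [4, 18]. Geometric pole spacing is borrowed from approximations of fractional-order filters [13].

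Section 2 describes the problems and algorithms. Section 3 states and discusses the main result. Section 4 treats limited memory, feed-forward terms and time variation, and Section 5 concludes. The appendices contain the proofs.

#### Notation and Definitions

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $\|\cdot\|$ and $(\cdot,\cdot)$ for those of $L^2$. A hat denotes a Laplace or Fourier transform, and $\mathbb C_+$ is the open right half-plane. The projection $[v]^+_\lambda$ replaces $v_i$ by $\max\{v_i,0\}$ when $\lambda_i=0$. If $f(0)=0$ and $\dot f\in L^2(0,\infty)$, then Hardy's inequality and integration by parts give

$$\|f/t\|\le2\|\dot f\|,\qquad(\dot f,f/t)=\tfrac12\|f/t\|^2.\tag{1}$$

## 2 Augmented Distributed Optimization

### 2.1 Static Optimization Problem

Let $\mathcal A$ be a weighted incidence matrix of a connected graph with node set $\mathcal V$. As in [8], the agents solve

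$$\min_\theta\ \sum_{i\in\mathcal V}F_i(\theta_i)\quad\text{s.t.}\quad G_i(\theta_i)\le0\ \ (i\in\mathcal V),\qquad\mathcal A^T\theta=0,\tag{2}$$

where $F_i$ and $G_i$ are convex and continuously differentiable. Let $F=\sum_iF_i$ and $G=[G_i]_{i\in\mathcal V}$. Let $\lambda$ and $\mu$ be the multipliers of the two sets of constraints, and let $\mathcal Z$ be the set of $z=(\theta,\lambda,\mu)$ with $\lambda\ge0$.

We assume that a KKT point exists, and write $d(z)$ for the distance from $z$ to the set of KKT points. An *instance* is a problem (2) together with an initial point $z_0\in\mathcal Z$ that is not a KKT point.

### 2.2 Primal-Dual Algorithm

Define

$$B(z)=\big(\nabla F(\theta)+\nabla G(\theta)\lambda+\mathcal A\mu,\ -G(\theta),\ -\mathcal A^T\theta\big),$$

and let $T(z)$ be $B(z)$ plus the normal cone to $\mathcal Z$ at $z$. The operator $T$ is maximal monotone [15], and its zeros are the KKT points. The projected primal-dual algorithm is $\dot z\in-T(z)$. The *KKT residual* $r(z)$ is the least norm of an element of $T(z)$:

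$$r(z)^2=|\nabla F(\theta)+\nabla G(\theta)\lambda+\mathcal A\mu|^2+|[G(\theta)]^+_\lambda|^2+|\mathcal A^T\theta|^2 .$$

### 2.3 Augmented Algorithms

A *time-invariant algorithm* replaces the integrators by filters:

$$\theta=\theta_0-\Sigma_\theta\big[\nabla F(\theta)+\nabla G(\theta)\lambda+\mathcal A\mu\big],\qquad\mu=\mu_0+\Sigma_\mu\big[\mathcal A^T\theta\big].\tag{3}$$

Here $\Sigma_\theta$ and $\Sigma_\mu$ are scalar, real rational, strictly proper transfer functions. They act componentwise and start at rest. They may have any order and need not be passive. Each $\lambda_i\ge0$ is generated from $G_i(\theta_i)$ by a time-invariant system, possibly nonlinear, whose initial output is $\lambda_{0,i}$. This is the architecture of [8, 20], with identical dynamics across nodes and across edges.

Our designs are *proximal algorithms*, which keep $m$ auxiliary copies of each variable:

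$$M_0\dot z\in-T(z)-\sum_{k=1}^mM_k\alpha_k(z-x_k),\qquad\dot x_k=\alpha_k(z-x_k),\qquad z(0)=x_k(0)=z_0.\tag{4}$$

The $M_k$ are positive, and the $\alpha_k$ are positive and distinct. These are the projected primal-dual dynamics of a Lagrangian with $m$ proximal terms per variable, and they need no additional communication. They have the form (3) with

$$\Sigma_\theta=\Sigma_\mu=\frac1{sN(s)},\qquad N(s)=M_0+\sum_{k=1}^m\frac{M_k\alpha_k}{s+\alpha_k}.$$

**Remark 1.** The $m$ zeros of $N$ are negative, and $N'<0$ at each. Hence $1/(sN)$ is an integrator plus $m$ terms $b/(s+a)$ with $a,b>0$, which is the compensator of [8, 20]. For inequality constraints, (4) projects $\lambda$ itself, whereas those papers project each auxiliary state. Our lower bounds apply to both versions.

## 3 Comparison with Optimal Control

### 3.1 Control Formulation

For a locally absolutely continuous trajectory $y:[0,\infty)\to\mathcal Z$, define

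$$J(y)=\int_0^\infty|\dot y|^2+r(y)^2\,dt,\qquad J^*=\inf\{J(y):y(0)=z_0\}.\tag{5}$$

Thus $J^*$ is the optimal cost for the plant $\dot y=u$, when the controller knows the graph and all the functions $F_i$ and $G_i$. No algorithm parameter appears in (5). A different relative weight on the two terms amounts to rescaling time.

For $0<\sigma_-<\sigma_+$, let $\mathcal P$ be the class of instances, on all networks, for which

$$\sigma_-d(z_0)^2\le J^*,\qquad r(z_0)^2\le\sigma_+J^*.\tag{6}$$

Put $\kappa=\sigma_+/\sigma_-$. The *competitive ratio* of an algorithm is $\Gamma=\sup_{\mathcal P}J(z)/J^*$, where $z$ is its trajectory.

**Remark 2.** Every instance satisfies (6) for some $\sigma_\pm$. The first inequality follows from the error bound $r\ge\sigma_-\min\{d,d(z_0)\}$. The second follows from $r(z)\ge r(z_0)-\sigma_+|z-z_0|$, which holds if $B$ is $\sigma_+$-Lipschitz and $\lambda_0=0$.

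Indeed, if $\varphi\ge0$ is 1-Lipschitz and $\sigma\varphi\le r$, then $|\dot y|^2+r(y)^2\ge-\sigma\frac d{dt}\varphi(y)^2$, so $J^*\ge\sigma\varphi(z_0)^2$. Apply this to $\min\{d,d(z_0)\}$ and to $\max\{0,r(z_0)/\sigma_+-|z-z_0|\}$.

The main result is proved in Appendix C.

**Theorem 1.**

(i) *Every time-invariant algorithm has $\Gamma\ge\dfrac2{\pi^2}\ln\kappa$.*

(ii) *Fix $\delta\in(0,\pi/4)$. For $\Lambda=\ln\kappa\ge1$, let $m=1+\lceil(\Lambda+4\ln\Lambda)/\delta\rceil$ and $\vartheta=(\pi/2-2\delta)/m$, and choose*

$$\alpha_k=\sigma_+\Lambda^2e^{-(k-1)\delta}\ \ (1\le k\le m),\qquad M_0+\dots+M_k=\tan(\delta+k\vartheta)\ \ (0\le k\le m).\tag{7}$$

*Then, as $\kappa\to\infty$, the proximal algorithm (4) has*

$$\Gamma\le(1+o(1))\frac{2\ln\kappa}{(\pi-\delta)(\pi-4\delta)}.$$

*Consequently, the infimum of $\Gamma$ over time-invariant algorithms is $(2/\pi^2+o(1))\ln\kappa$.*

The two parts rest on separate results. To state the first, we need the following family of problems.

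#### Example

A *consensus problem* has $F=0$ and no inequality constraints. Then $T$ is a skew-symmetric matrix. With $S=(T^TT)^{1/2}$, the integrand in (5) is $|\dot y+Sy|^2-\frac d{dt}y^TSy$. Hence

$$J^*=z_0^TSz_0,\tag{8}$$

and the optimal feedback is $\dot y=-Sy$. It involves the square root of the graph Laplacian, which is generally dense (cf. [6]).

Let $\sigma>0$ be a singular value of $\mathcal A$, with unit left and right singular vectors $p$ and $q$. The initial points $(p,0)$ and $(0,q)$ have $d=1$ and $r=J^*=\sigma$. For a time-invariant algorithm, let $C(\sigma)\in[1,\infty]$ be the mean of $J/J^*$ over these two points. It depends on the network only through $\sigma$. For instance, the unaugmented algorithm has $C=\infty$, while (4) with $m=M_0=M_1=\alpha_1=1$ has $C(\sigma)=\sigma+5/\sigma$.

An algorithm has no exponentially growing response on any consensus problem only if

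$$1+\sigma^2\Sigma_\theta(s)\Sigma_\mu(s)\ne0\qquad\text{for all }\sigma>0,\ s\in\mathbb C_+.\tag{9}$$

**Theorem 2.** *Every time-invariant algorithm satisfying (9) obeys*

$$\int_0^\infty\frac1{C(\sigma)}\,\frac{d\sigma}\sigma\le\frac{\pi^2}2.$$

The second result bounds the cost on nonlinear problems by a scalar frequency response. For (4), define

$$\chi(\omega)=\sum_{k=1}^m\frac{M_k\alpha_k}{\alpha_k^2+\omega^2},\qquad\psi(\omega)=\frac{2\omega\chi(\omega)}{1+|N(\mathrm i\omega)|^2},\qquad\epsilon=\sup_{\omega>0}\sum_{k=1}^mM_k\min\Big\{\frac{\alpha_k}\omega,\frac\omega{\alpha_k}\Big\}.\tag{10}$$

**Theorem 3.** *For each $A\ge1$ there is a constant $c_A$ with the following property. Suppose that $M_0\ge1/A$, $\sum_{k=0}^mM_k\le A$ and $\epsilon\le1$, and that $1/\psi\le C_0$ on an interval $[\omega_-,\omega_+]\subset(0,\infty)$. Then, on every instance, the trajectory of (4) converges to a KKT point and*

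$$J(z)\le C_0\Big[(1+c_A\epsilon^{1/4})J^*+c_A\Big(\omega_-d(z_0)^2+\frac{r(z_0)^2}{\omega_+}\Big)\Big].\tag{11}$$

Theorems 2 and 3 are proved in Appendices A and B.

### 3.2 Intuition

The following heuristic explains the constant. Write the filter response as $ke^{\mathrm i\phi}/(\mathrm i\omega)$, so that $\psi=2\sin\phi/(k+1/k)$. A lightly damped mode at frequency $\omega$ has cost ratio about $1/\psi(\omega)$. It therefore needs phase lead $\phi$ for damping, and gain $k$ near one to balance effort against residual.

Bode's relation $\phi\approx\frac\pi2\,d\ln k/d\ln\omega$ makes these requirements conflict, and gives

$$\psi\approx\pi\,\frac{d\arctan k}{d\ln\omega}.$$

Since $\arctan k$ can rise by at most $\pi/2$, a total of $\pi^2/2$ must be shared among all time scales. The design (7) shares it evenly.

Nonlinear problems have no modes. We use instead the dissipation signal $\eta_k=\sqrt{M_k\alpha_k}(z-x_k)$. Incremental passivity makes $\eta\in L^2$ a Lipschitz function of the initial state, and bounds $\|\dot\eta\|$ by the initial residual. The cost is essentially a squared norm of half a derivative of $\eta$. We restart the algorithm at each point of a competing trajectory and use the two bounds to control how fast this norm changes. The total change is at most the competitor's cost, up to the required factor.

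### 3.3 Discussion

Theorem 2 is a waterbed effect: no filter, whatever its order, performs uniformly well on all time scales. Large networks produce many time scales even when all local data are well conditioned.

**Corollary 4.** *Consider consensus problems on the path with $n\ge2$ nodes and a common edge weight in $[1/2,1]$. Every time-invariant algorithm satisfying (9), even one designed for this $n$, has worst-case ratio at least $(2/\pi^2)\ln n$ on these problems. Proximal algorithms attain $(2/\pi^2+o(1))\ln n$.*

Theorem 3 reduces tuning for nonlinear problems to shaping the function $\psi$. Its constants do not depend on the network or the objectives. Its proof uses only that $T$ is maximal monotone and has a zero. It therefore also covers vector variables, non-smooth objectives and coupling inequality constraints. The same is true of Theorem 7 below.

The lower bounds concern the architecture (3). They make no claim about algorithms that exchange additional signals or tailor a different filter to each node.

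## 4 Further Results

### 4.1 A Limited Number of Auxiliary States

The design (7) uses $O(\ln\kappa)$ auxiliary states per variable. The next result, proved in Appendix C, determines the cost of using fewer.

**Theorem 5.** *For $1\le m\le\ln\kappa$, let $\Gamma_m$ be the infimum of $\Gamma$ over proximal algorithms with $m$ auxiliary states per variable. There is an absolute constant $c$ such that*

$$\tfrac1{21}\,m\,\kappa^{1/(2m)}\le\Gamma_m\le c\,m\,\kappa^{1/(2m)}.$$

The usual single proximal term thus loses a factor of order $\sqrt\kappa$, however it is tuned. A second term reduces this to $\kappa^{1/4}$.

### 4.2 Feed-Forward Terms

The logarithmic loss remains when feed-forward is allowed and the dual variables are not charged. Let $C_\theta(\sigma)$ be $\sigma^{-1}\int_0^\infty|\dot\theta|^2+|\mathcal A^T\theta|^2\,dt$ for the consensus problem started at $(p,0)$. The centralized optimum of this integral is again $\sigma$. The following is proved in Appendix A.

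**Proposition 6.** *Allow one of $\Sigma_\theta,\Sigma_\mu$ to have a feed-forward term. If (9) holds, then*

$$\int_0^\infty\frac1{C_\theta(\sigma)}\,\frac{d\sigma}\sigma\le52\pi^2 .$$

For example, the proportional-integral algorithm has $\Sigma_\theta\Sigma_\mu=(k_Ps+k_I)/s^2$ with $k_P,k_I>0$. Direct integration gives $C_\theta(\sigma)=\frac{1+k_I}{2k_P\sigma}+\frac{k_P\sigma}2$, whose maximum on $[\sigma_-,\sigma_+]$ is at least $\sqrt\kappa/2$.

### 4.3 Time-Varying Augmentation

Finally, consider one proximal term centered at the initial point, with a decaying weight:

$$\dot z\in-bT(z)-\frac\gamma t(z-z_0),\qquad z(0)=z_0.\tag{12}$$

For $b,\gamma>0$, this inclusion has a unique absolutely continuous solution, which converges to the KKT point nearest to $z_0$ [17, Theorems 2.2, 3.1 and 3.5]. The following is proved in Appendix D.

**Theorem 7.** *Let $\gamma\ge1$ and $b^2=\gamma(2\gamma+1)$. On every instance, the solution of (12) satisfies*

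$$J(z)\le\frac{4\gamma}{2\gamma-1}\sqrt{\frac{2\gamma+1}{\gamma+1}}\;J^*.$$

*The factor is less than $3$ for $\gamma=6$, and tends to $2\sqrt2$ as $\gamma\to\infty$.*

The algorithm needs no knowledge of $\sigma_\pm$ or of the network size. It does need a common starting time, and must be restarted when the problem changes. The logarithmic lower bound exceeds $3$ only for $\kappa$ above about $2.7\times10^6$, so the separation from time-invariant algorithms is an asymptotic one.

## 5 Conclusion

We have compared augmented primal-dual algorithms with centralized optimal control under a cost that does not depend on the algorithm. The best time-invariant augmentation loses a factor $(2/\pi^2+o(1))\ln\kappa$, and an explicit family of proximal algorithms attains this on general convex problems. A time-varying augmentation loses less than a factor three. The best constant for time-varying algorithms remains open, as does the benefit of tailoring different filters to the nodes of a known graph.

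## Appendix A. Proofs of Theorem 2 and Proposition 6

### A.1 Preliminary Definitions

In both statements $L=\Sigma_\theta\Sigma_\mu$ is strictly proper. The plane spanned by $(p,0)$ and $(0,q)$ is invariant. In these coordinates, the transforms of the responses to the two initial points are the columns of $R(s)/s$, where

$$R=\frac1{1+\sigma^2L}\begin{pmatrix}1&-\sigma\Sigma_\theta\\ \sigma\Sigma_\mu&1\end{pmatrix}.$$

Since $C\ge C_\theta/2$, only values of $\sigma$ with $C_\theta(\sigma)<\infty$ contribute to either integral. We consider only these, and may assume that one exists. Then $L\not\equiv0$, and we put $P=1/L$. The function $\hat\theta=P/(s(P+\sigma^2))$ has no pole in the closed right half-plane. Hence $P(0)=0$, and $P\ne-\sigma^2$ on the imaginary axis.

By (9), $P$ takes no negative value in $\mathbb C_+$. As an open map, it also omits $0$ and $\infty$ there. The principal root $Z=\sqrt P$ thus maps $\mathbb C_+$ analytically into itself, and is positive on the positive axis.

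The zero of $P$ at $0$ and its pole at $\infty$ each have order one or two, since a higher order would produce negative values. The function $Z$ extends continuously to the imaginary axis, with value $\infty$ at poles of $P$. For $\omega>0$, define

$$\psi(\omega)=\frac{2\omega\operatorname{Re}Z(\mathrm i\omega)}{\omega^2+|Z(\mathrm i\omega)|^2},\qquad f_\sigma=\frac{2\sigma Z}{Z^2+\sigma^2},\qquad d\nu_\sigma=\operatorname{Re}f_\sigma(\mathrm i\omega)\frac{d\omega}{\pi\omega}.$$

For (4) we have $Z=sN$, and $\psi$ agrees with (10). Note that

$$\operatorname{Re}f_\sigma=\frac{2\sigma(|P|+\sigma^2)\operatorname{Re}Z}{|P+\sigma^2|^2}.\tag{13}$$

So $\nu_\sigma$ is a positive measure, concentrated on $\{\psi>0\}$.

### A.2 Proof of Theorem 2

Steps 1 and 2 bound $1/C(\sigma)$ by an average of $\psi$. Step 3 bounds the integral of $\psi$, and Step 4 combines these estimates.

**Step 1:** Plancherel's theorem gives, with Frobenius norms,

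$$C(\sigma)=\frac1{2\pi\sigma}\int_0^\infty|R-I|_F^2+\frac{\sigma^2}{\omega^2}|R|_F^2\,d\omega.$$

Using $|\Sigma_\theta|^2+|\Sigma_\mu|^2\ge2|L|$ and then (13), we obtain

$$C(\sigma)\ge\frac1\pi\int_0^\infty\frac{\sigma(|P|+\sigma^2)(1+|P|/\omega^2)}{|P+\sigma^2|^2}\,d\omega\ge\int\frac{d\nu_\sigma}\psi.\tag{14}$$

**Step 2:** The function $f_\sigma$ is analytic in $\mathbb C_+$ and continuous on its closure. It is $O(|s|^{1/2})$ at $0$ and $O(|s|^{-1/2})$ at $\infty$. By Cauchy's theorem, the integrals of $f_\sigma(s)\,ds/s$ along the positive imaginary and real axes agree.

The Schwarz–Pick lemma gives $Z'(\rho)\le Z(\rho)/\rho$ for $\rho>0$. Since $Z(0)=0$ and $Z(\infty)=\infty$,

$$\int d\nu_\sigma=\frac1\pi\int_0^\infty\frac{2\sigma Z(\rho)}{Z(\rho)^2+\sigma^2}\frac{d\rho}\rho\ge\frac1\pi\int_0^\infty\frac{2\sigma Z'(\rho)}{Z(\rho)^2+\sigma^2}\,d\rho=1.$$

The Cauchy–Schwarz inequality and (14) now give

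$$\frac1{C(\sigma)}\le\int\psi\,d\nu_\sigma.\tag{15}$$

**Step 3:** We show that

$$\int_0^\infty\psi(\omega)\frac{d\omega}\omega\le\frac{\pi^2}2,\tag{16}$$

by the argument used for Littlewood's lemma on zeros of analytic functions. In the first quadrant, define

$$\Theta(s)=\frac{Z(s)-\mathrm is}{Z(s)+\mathrm is},\qquad H(\varphi)=\int_0^\infty\ln|\Theta(\rho e^{\mathrm i\varphi})|\,\frac{d\rho}\rho,\qquad0\le\varphi\le\frac\pi2.$$

For $s\ne0$, the numerator has real part $\operatorname{Re}Z+\operatorname{Im}s>0$, so $\Theta$ has no zeros. Its poles are among the finitely many zeros of $P+s^2$. At $0$ and $\infty$, it has expansions in $s^{1/2}$ and $s^{-1/2}$ with constant terms of modulus one.

Hence $H$ is finite and continuous, and can be differentiated under the integral on rays without poles. Also $H(0)=0$, because $|\Theta|=1$ on the positive axis.

Let $\Delta(\varphi)$ be the change in $\arg\Theta$ along the ray from $0$ to $\infty$. The Cauchy–Riemann equations give $H'(\varphi)=-\Delta(\varphi)$. By the argument principle, $\Delta(\varphi)-\Delta(0)$ is $2\pi$ times the number of poles between the two rays, so it is nonnegative.

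On the positive axis, $\arg\Theta=-2\arctan(\rho/Z(\rho))\in(-\pi,0)$. Thus $-\Delta(0)\le\pi$. It follows that $H'\le\pi$ and $H(\pi/2)\le\pi^2/2$. This proves (16), since

$$\ln|\Theta(\mathrm i\omega)|=\ln\Big|\frac{Z+\omega}{Z-\omega}\Big|=\operatorname{artanh}\psi(\omega)\ge\psi(\omega).\tag{17}$$

**Step 4:** If $\operatorname{Re}Z>0$, then $\int_0^\infty2Z/(Z^2+\sigma^2)\,d\sigma=\pi$. Integrate (15) against $d\sigma/\sigma$ and exchange the nonnegative integrals. This bounds the integral in Theorem 2 by the left side of (16). ∎

### A.3 Proof of Proposition 6

Choose $\rho>0$ with $Z(\rho)=\sigma$. Poisson's formula for the bounded function $f_\sigma$ gives

$$1=f_\sigma(\rho)=\int\frac{2\rho\omega}{\rho^2+\omega^2}\,d\nu_\sigma(\omega).\tag{18}$$

Let $\Omega=\{\omega:1/5\le|Z(\mathrm i\omega)|/\sigma\le5\}$. Outside $\Omega$ we have $|f_\sigma|\le1/2$, so that region contributes at most $1/2$ to (18). The weight in (18) is at most one, so $\nu_\sigma(\Omega)\ge1/2$.

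On $\Omega$, both $\sigma^2$ and $|P|$ are at least $(|P|+\sigma^2)/26$. Hence

$$C_\theta(\sigma)=\frac1\pi\int_0^\infty\frac{\sigma(\sigma^2+|P|^2/\omega^2)}{|P+\sigma^2|^2}\,d\omega\ge\frac1{26}\int_\Omega\frac{d\nu_\sigma}\psi.$$

By Cauchy–Schwarz, $1/C_\theta(\sigma)\le104\int\psi\,d\nu_\sigma$. Steps 3 and 4 complete the proof. ∎

## Appendix B. Proof of Theorem 3

### B.1 Preliminary Definitions

Throughout, $c$ denotes constants depending only on $A$. Let $X=(x_0,\dots,x_m)$ with $x_0=z$, and use the Hilbert norm $|X|_M^2=\sum_{k=0}^mM_k|x_k|^2$. Then (4) reads $\dot X\in-\mathcal T(X)$. Here $f\in\mathcal T(X)$ means

$$f_k=\alpha_k(x_k-x_0)\quad(k\ge1),\qquad\sum_{k=0}^mM_kf_k\in T(x_0).$$

Let $EX=[\sqrt{M_k\alpha_k}(x_0-x_k)]_{k=1}^m$. For $f\in\mathcal T(X)$ and $f'\in\mathcal T(X')$, monotonicity of $T$ gives

$$\langle f-f',X-X'\rangle_M\ge|EX-EX'|^2.\tag{19}$$

The operator $\mathcal T$ is maximal monotone, being the sum of a maximal monotone operator and a monotone linear map. By [5, Theorem 3.1], each $X$ in its domain starts a unique global solution $X(t)$. This solution is Lipschitz, with constant at most $|f|_M$ for any $f\in\mathcal T(X)$.

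Put $\eta_X(t)=EX(t)$. Then, in $L^2(0,\infty)$,

$$\|\eta_X-\eta_{X'}\|\le\frac{|X-X'|_M}{\sqrt2},\qquad\|\dot\eta_X\|\le\frac{|f|_M}{\sqrt2}.\tag{20}$$

The first bound follows by integrating (19). For the second, apply the first with $X'=X(\ell)$, divide by $\ell$, and let $\ell\to0$. If $z^*$ is a KKT point, then $X^*=(z^*,\dots,z^*)$ has $\eta_{X^*}=0$. Thus $\eta_X\in H^1(0,\infty)$.

For functions on $\mathbb R$, define $\Phi(\xi)=\frac1{2\pi}\int_{\mathbb R}|\omega||\hat\xi|^2\,d\omega$. This functional is lower semicontinuous on $L^2$. For $\xi,\xi'\in H^1(\mathbb R)$, Cauchy–Schwarz gives

$$|\Phi(\xi)-\Phi(\xi')|\le\|\xi-\xi'\|\big(\|\dot\xi\|+\|\dot\xi'\|\big).\tag{21}$$

Finally, let $X_0=(z_0,\dots,z_0)$, and let $\eta$ be $\eta_{X_0}$ extended by zero to negative times. Since $EX_0=0$, we have $\eta\in H^1(\mathbb R)$.

### B.2 Proof

Step 1 reduces the theorem to a bound on $\Phi(\eta)$. Steps 2 and 3 attach a dissipation signal to each point of a competing trajectory. Step 4 adds up the changes in $\Phi$ along that trajectory.

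**Step 1:** Let $u=\dot z$. Since $\dot\eta_k+\alpha_k\eta_k=\sqrt{M_k\alpha_k}\,u$, we have $u\in L^2$ and $|\hat\eta|^2=\chi|\hat u|^2$.

In particular $\dot X\in L^2$. The trajectory is bounded by (19), and $\mathcal T$ has closed graph, so some cluster point is a zero of $\mathcal T$. The distance to that point is nonincreasing by (19). Hence $z(t)$ converges to a KKT point.

The signal $g=-\sum_{k=0}^mM_k\dot x_k$ lies in $T(z)$ almost everywhere, and $\hat g=-N\hat u$. Therefore

$$J(z)\le\|u\|^2+\|g\|^2=\frac1{2\pi}\int_{\mathbb R}\frac{2|\omega|}{\psi(|\omega|)}|\hat\eta|^2\,d\omega.$$

Now $|N(\mathrm i\omega)|\le A$, while $\chi$ decreases and $\omega^2\chi$ increases for $\omega>0$. The hypothesis on $\psi$ thus implies

$$\frac1{\psi(\omega)}\le C_0\Big[1+(1+A^2)\Big(\frac{\omega_-}\omega+\frac\omega{\omega_+}\Big)\Big]\qquad(\omega>0).$$

By (20), $2\|\eta\|^2\le Ad(z_0)^2$ and $2\|\dot\eta\|^2\le Ar(z_0)^2$. So (11) follows once we prove

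$$2\Phi(\eta)\le(1+c\epsilon^{1/4})J(y)\tag{22}$$

for every trajectory $y$ from $z_0$ with $J(y)<\infty$.

**Step 2:** Fix such a $y$, and let $h(\tau)$ be the element of least norm in $T(y(\tau))$. It is measurable, being a pointwise limit of Yosida approximations. Put

$$e(\tau)=|h(\tau)|+|y(\tau)-z_0|/\tau.$$

By (1), $\|e\|^2\le5J(y)$.

Call $k\ge1$ *fast* at time $\tau$ if $\alpha_k\tau\ge1$, and *slow* otherwise. Let $W(\tau)=M_0+\sum_{\rm fast}M_k$. This is nondecreasing and lies in $[1/A,A]$. By (10),

$$\sum_{\rm fast}\frac{M_k}{(\alpha_k\tau)^j}+\sum_{\rm slow}M_k(\alpha_k\tau)^j\le\epsilon\qquad(j=1,2).\tag{23}$$

Define a state $Y(\tau)$ by

$$Y_0=y(\tau),\qquad Y_k=y(\tau)+\frac{h(\tau)}{\alpha_kW(\tau)}\ \ (k\text{ fast}),\qquad Y_k=z_0\ \ (k\text{ slow}).$$

Consider the element $f\in\mathcal T(Y(\tau))$ with $\sum_kM_kf_k=h$. Its components are $f_k=h/W$ for fast $k$, $f_k=\alpha_k(z_0-y)$ for slow $k$, and

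$$f_0=\frac hW+\frac{y-z_0}{M_0}\sum_{\rm slow}M_k\alpha_k.$$

The terms $h/W$ together have $M$-norm $|h|/\sqrt W$. Estimating the other terms and $EY$ by (23) gives

$$|f|_M\le\frac{|h(\tau)|}{\sqrt{W(\tau)}}+c\sqrt\epsilon\,e(\tau),\qquad|EY(\tau)|\le c\sqrt{\epsilon\tau}\,e(\tau).\tag{24}$$

Now let $\tau<\tau'\le2\tau$, and write $\bar e=e(\tau)+e(\tau')$. By (23), the offsets $h/(\alpha_kW)$ at the two times have $M$-norm at most $c\sqrt\epsilon\,\tau\bar e$. Apart from these offsets, there are three kinds of component:

- Index $0$ and the indices fast at $\tau$ move by $y(\tau')-y(\tau)$.
- The indices that become fast move by $y(\tau')-z_0$. They have $1/2\le\alpha_k\tau<1$, so their weights $M_k$ sum to at most $2\epsilon$.
- The indices still slow at $\tau'$ do not move.

Therefore

$$|Y(\tau')-Y(\tau)|_M\le\sqrt{W(\tau)}\,|y(\tau')-y(\tau)|+c\sqrt\epsilon\,\tau\bar e.\tag{25}$$

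**Step 3:** Define $\xi_\tau\in H^1(\mathbb R)$ by

$$\xi_\tau(t)=\eta_{Y(\tau)}(t)\ \ (t\ge0),\qquad\xi_\tau(t)=\exp(t/\tau)\,EY(\tau)\ \ (t<0).$$

By (24), the part on $t<0$ has norm at most $c\sqrt\epsilon\,\tau e(\tau)$, and its derivative has norm at most $c\sqrt\epsilon\,e(\tau)$. Combining this with (20), (24) and (25) gives

$$\|\dot\xi_\tau\|\le\frac{|h(\tau)|}{\sqrt{2W(\tau)}}+c\sqrt\epsilon\,e(\tau),\qquad\|\xi_{\tau'}-\xi_\tau\|\le\sqrt{\frac{W(\tau)}2}\,|y(\tau')-y(\tau)|+c\sqrt\epsilon\,\tau\bar e.$$

Insert these bounds in (21). Since $W(\tau')\ge W(\tau)$, the factors of $W$ cancel in the leading term. Using also $|y(\tau')-y(\tau)|\le2\tau\bar e$, we get

$$\Phi(\xi_\tau)-\Phi(\xi_{\tau'})\le\tfrac12|y(\tau')-y(\tau)|\big(|h(\tau)|+|h(\tau')|\big)+c\sqrt\epsilon\,\tau\bar e^2.\tag{26}$$

**Step 4:** Comparison with the nearest $X^*$ in (20) gives $\|\xi_\tau\|\le c(d(z_0)+\tau e(\tau))$. By (21), $\Phi(\xi_\tau)\le c(d(z_0)+\tau e(\tau))e(\tau)$. Hence $\int_a^\infty\Phi(\xi_\tau)\,d\tau/\tau$ is finite for every $a>0$.

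For small $\tau$ all indices are slow, so $Y(\tau)\to X_0$ and $\xi_\tau\to\eta$ in $L^2$ as $\tau\to0$. For $\beta\in(1,2]$, lower semicontinuity therefore gives

$$\Phi(\eta)\ln\beta\le\liminf_{a\to0}\int_a^{\beta a}\Phi(\xi_\tau)\frac{d\tau}\tau=\liminf_{a\to0}\int_a^\infty\big[\Phi(\xi_\tau)-\Phi(\xi_{\beta\tau})\big]\frac{d\tau}\tau.$$

The function $(y(\beta\tau)-y(\tau))/\tau=\int_1^\beta\dot y(v\tau)\,dv$ has $L^2$ norm at most $(\beta-1)\|\dot y\|$. Thus (26) and Cauchy–Schwarz yield

$$\Phi(\eta)\ln\beta\le(\beta-1)\|\dot y\|\|h\|+c\sqrt\epsilon\,\|e\|^2\le\Big(\frac{\beta-1}2+c\sqrt\epsilon\Big)J(y).$$

Take $\beta=1+\epsilon^{1/4}$ and use $\ln\beta\ge(\beta-1)/\beta$. This gives (22). ∎

## Appendix C. Proofs of Theorem 1, Corollary 4 and Theorem 5

### C.1 Proof of Theorem 1

**Part (i).** Every $\sigma\in[\sigma_-,\sigma_+]$ is the singular value of a weighted two-node network, and the two instances defining $C(\sigma)$ lie in $\mathcal P$. So $C\le\Gamma$ on this interval. If (9) holds, Theorem 2 gives $(\ln\kappa)/\Gamma\le\pi^2/2$.

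Suppose instead that (9) fails at $\sigma'$, and pick $\sigma\in(\sigma_-,\sigma_+)$. A triangle with squared edge weights $a,a,b$ has squared singular values $3a$ and $a+2b$. So some triangle has singular values $\sigma,\sigma'$, with orthonormal left singular vectors $p,p'$. By (8), the initial point $(p+tp',0)$ gives an instance in $\mathcal P$ for small $t>0$. Its $p'$ component has a pole in $\mathbb C_+$, so $\Gamma=\infty$.

**Part (ii).** Implied constants may depend on $\delta$. The design (7) has $M_k=O(\vartheta)$ for $k\ge1$. The $\alpha_k$ are geometric, so $\epsilon=O(\vartheta)\to0$. We apply Theorem 3 with $A=\cot\delta$, $\omega_-=\sigma_-/\Lambda$ and $\omega_+=\sigma_+\Lambda$.

For $\omega\in[\omega_-,\omega_+]$, choose $j$ with $\alpha_{j+1}<\omega\le\alpha_j$. Since $\alpha_1=\sigma_+\Lambda^2$ and $\alpha_m\le\sigma_-/\Lambda^2$, both $j$ and $m-j$ tend to infinity, uniformly in $\omega$.

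Let $S_j=\tan(\delta+j\vartheta)$. The definition of $\epsilon$ gives $|N(\mathrm i\omega)-S_j|\le\epsilon$. The mean value theorem gives

$$M_k=\vartheta(1+S_j^2)+O\big(\vartheta^2(1+|k-j|)\big).$$

As $2\omega\chi(\omega)=\sum_kM_k\operatorname{sech}\ln(\omega/\alpha_k)$, it follows uniformly that

$$\psi(\omega)=\vartheta\Big[\sum_{l\in\mathbb Z}\operatorname{sech}\big(\ln(\omega/\alpha_j)+l\delta\big)+o(1)\Big]\ge\vartheta\Big[\frac\pi\delta-1+o(1)\Big].$$

The inequality holds because $\operatorname{sech}$ is unimodal, with integral $\pi$ and maximum $1$. Since $\vartheta=(1+o(1))\delta(\pi-4\delta)/(2\Lambda)$, we may take

$$C_0=(1+o(1))\frac{2\Lambda}{(\pi-\delta)(\pi-4\delta)}.$$

On $\mathcal P$ we have $\omega_-d(z_0)^2+r(z_0)^2/\omega_+\le2J^*/\Lambda$, so (11) proves (ii). The final assertion follows because $\delta$ can be arbitrarily small. ∎

### C.2 Proof of Corollary 4

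With edge weight $w$, the singular values are $2w\sin(k\pi/2n)$ for $1\le k<n$. Consecutive values have ratio at most two. As $w$ ranges over $[1/2,1]$, they therefore fill the interval $[\sin(\pi/2n),2\cos(\pi/2n)]$. The ratio of its endpoints lies between $n$ and $4n/\pi$.

Theorem 2 gives the lower bound. By (8), all these instances satisfy (6) for this interval, so Theorem 1 gives the upper bound. ∎

### C.3 Proof of Theorem 5

**Upper bound.** Let $\beta=\kappa^{1/(2m)}$, and take $M_0=1$, $M_k=1/m$ and $\alpha_k=\sigma_+\beta^{1-2k}$. Then $\epsilon\le1$, and we may take $A=2$. Every $\omega\in[\sigma_-,\sigma_+]$ lies within a factor $\beta$ of some $\alpha_k$. Thus $2\omega\chi\ge1/(m\beta)$ and $1/\psi\le5m\beta$ on this interval. Apply (11) and (6).

**Lower bound.** Consider any algorithm (4) with $\Gamma<\infty$. The function $Z=sN$ has positive real part in $\mathbb C_+$, so (9) holds and Appendix A applies.

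Here $\Theta=(N-\mathrm i)/(N+\mathrm i)$ is rational of degree $m$. Since $\operatorname{Im}N(s)$ and $\operatorname{Im}s$ have opposite signs, its poles lie in the upper half-plane. Write them as $p_j=-|p_j|e^{-\mathrm i\phi_j}$ with $\phi_j\in(0,\pi)$. Up to a factor of modulus one,

$$\Theta(s)=\prod_{j=1}^m\frac{s-\bar p_j}{s-p_j}.$$

Hence $-\Delta(0)=2\sum_j\phi_j$, and Step 3 of Appendix A gives $\sum_j\phi_j\le\pi/2$. By (17) and subadditivity of $\tanh$ on $[0,\infty]$,

$$\psi(\omega)=\tanh\sum_j\operatorname{artanh}\frac{2\omega\operatorname{Im}p_j}{\omega^2+|p_j|^2}\le2\sum_j\phi_je^{-|\ln(\omega/|p_j|)|}.$$

Suppose that $Z(\rho)\in[\sigma_-,\sigma_+]$. Combining (14), (18) and the triangle inequality gives

$$\frac1\Gamma\le\frac1{C(Z(\rho))}\le\sup_\omega\frac{2\rho\omega\,\psi(\omega)}{\rho^2+\omega^2}\le4\sum_j\phi_je^{-|\ln(\rho/|p_j|)|}.\tag{27}$$

On the positive axis, $Z$ increases and $Z(\rho)/\rho$ decreases. So (27) holds for $\ln\rho$ in an interval of length at least $\ln\kappa$.

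Let $D=(\ln\kappa)/(2m)-1/2\ge0$, and delete the points within distance $D$ of some $\ln|p_j|$. The remaining set has measure at least $m$. Integrating (27) over it gives

$$\frac m\Gamma\le8e^{-D}\sum_j\phi_j\le4\pi\sqrt e\,\kappa^{-1/(2m)}<21\,\kappa^{-1/(2m)}.\qquad∎$$

## Appendix D. Proof of Theorem 7

Put $x=z_0-z$, $v=x/t$ and $g=(\dot x+\gamma v)/b$, so that $g\in T(z)$ almost everywhere. Step 1 bounds $J(z)$ by $\|v\|^2$, and Step 2 bounds $\|v\|^2$ by the cost of any competitor.

**Step 1:** Monotonicity against the element of least norm in $T(z_0)$ gives $\langle x,\dot x\rangle\le b\,r(z_0)|x|$. Hence $|v|\le b\,r(z_0)$. Monotonicity against a KKT point $z^*$ shows that $|z-z^*|$ decreases whenever it exceeds $|z_0-z^*|$. So $x$ is bounded and $v\in L^2$.

For $\ell>0$, let $D(t)=(x(t+\ell)-x(t))/\ell$. Monotonicity between times $t$ and $t+\ell$ gives

$$(t+\ell)\langle D,\dot D\rangle+\gamma\langle D,D-v\rangle\le0.\tag{28}$$

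Since $D(0)=v(\ell)$, this implies $|D|\le b\,r(z_0)$. Integrate (28) by parts on $[0,t_1]$, discard the nonnegative boundary term at $t_1$, and let $\ell\to0$. Dominated convergence yields

$$\big(\gamma-\tfrac12\big)\int_0^{t_1}|\dot x|^2\,dt\le\gamma\int_0^{t_1}\langle\dot x,v\rangle\,dt.$$

Thus $\dot x\in L^2$, and (1) gives

$$\|\dot x\|^2\le\frac\gamma{2\gamma-1}\|v\|^2,\qquad b^2\|g\|^2=\|\dot x\|^2+\gamma(\gamma+1)\|v\|^2.$$

With $b^2=\gamma(2\gamma+1)$, these imply

$$J(z)\le\|\dot x\|^2+\|g\|^2\le\frac{2\gamma}{2\gamma-1}\|v\|^2.\tag{29}$$

**Step 2:** Let $y$ start at $z_0$ with $J(y)<\infty$, and let $h\in T(y)$ have least norm. Put

$$w=z_0-y,\qquad\bar v=w/t,\qquad\zeta=\dot w-\bar v/2,\qquad\beta=\gamma+\tfrac12.$$

By (1), $(\zeta,\bar v)=0$, so $4\|\dot y\|^2=\|\bar v\|^2+4\|\zeta\|^2$.

Monotonicity gives $\langle x-w,g-h\rangle\le0$. Multiply by $b/t$, integrate, and apply (1) to $x-w$. The result is

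$$(v-\bar v,\ v-k)\le0,\qquad k=(bh-\zeta)/\beta.$$

The identity $2(v-\bar v,v-k)=\|v\|^2-\|\bar v\|^2-\|k\|^2+\|v-\bar v-k\|^2$ then gives $\|v\|^2\le\|\bar v\|^2+\|k\|^2$. By Young's inequality and $4\beta^2-1=4\gamma(\gamma+1)$,

$$\|k\|^2\le4\|\zeta\|^2+\frac{b^2}{\gamma(\gamma+1)}\|h\|^2.$$

Consequently,

$$\|v\|^2\le4\|\dot y\|^2+\frac{2\gamma+1}{\gamma+1}\|h\|^2.$$

This also holds for the competitor $y(at)$, for which $\|\dot y\|^2$ is multiplied by $a$ and $\|h\|^2$ by $1/a$. Choosing $a=\frac12\sqrt{(2\gamma+1)/(\gamma+1)}$ gives

$$\|v\|^2\le2\sqrt{\frac{2\gamma+1}{\gamma+1}}\,J(y).$$

Combine this with (29) and take the infimum over $y$. For $\gamma=6$, the square of the resulting factor is $7488/847<9$. ∎
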